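\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\eins}{\boldsymbol{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{\bf A Short Proof of the Convergence Rates\\ for Medians of Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \textit{median of forests} of Wen, Betken and Huang estimates a density from contaminated data by the pointwise median of random forests fitted on disjoint blocks. We give a short, self-contained proof of their $L_\infty$ convergence rate, with $\log n$ in place of $(\log n)^{3/2}$. The original argument finds, at each point, a majority of blocks that are free of nearby outliers. We instead bound the error of the median by twice the \textit{average} error of all blocks. The outliers then enter only through their total number and their number in a cell, and the rest is one elementary exponential inequality, used twice. Covering numbers, concentration for sampling without replacement and the search for clean blocks all become unnecessary. With larger blocks, the same argument gives a better dependence on the proportion of outliers.

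\medskip
\noindent {\bf Keywords:} density estimation; contamination; random forest; median of means
\end{abstract}

\section{Introduction}

Density estimators that tolerate corrupted observations are used to detect anomalies \citep{kim2012} and adversarial examples \citep{yoo2022}. One way to build them is to split the sample into blocks and take the median of the blockwise estimates. \cite{humbert2022} do this with kernel estimators, and \cite{wen2025} do it with the random forests of \cite{wen2022}. The latter method is called \textit{medians of forests for robust density estimation} (\textit{MFRDE}). The main result about it, Theorem 3.7 of \cite{wen2025}, is an $L_\infty$ convergence rate that depends on the number of outliers and on how strongly they cluster.

Such estimators are usually analyzed by giving up every block that contains an outlier and making sure that a majority remains; see \cite{lecue2020}, \cite{laforgue2021} and \cite{humbert2022}. The proof of \cite{wen2025}, which is the only proof of their theorem known to us, localizes this scheme. A case analysis is used to obtain, for each point, a majority of blocks with no outlier near that point. Each of these blocks is compared with a forest refitted on its inliers, whose number is controlled by the Hoeffding--Serfling inequality. The refitted forests are then treated by a three-term error decomposition and covering numbers of VC classes.

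Our starting point is that no block has to be given up. Given real numbers $a_1,\ldots,a_S$ and $b$, at least half of the $a_s$ are at least as far from $b$ as their median is. Hence
\begin{align}\label{eq:median}
|\mathrm{Median}(a_1,\ldots,a_S)-b|\le\frac2S\sum_{s=1}^S|a_s-b|.
\end{align}
An observation has bounded influence on a forest and belongs to only one block. Its contribution to the right-hand side is therefore bounded, and it does not matter how the outliers are spread over the blocks.

This observation leads to three contributions.

\textit{(i)} We prove the convergence rate of MFRDE from \eqref{eq:median} and Markov's inequality. The estimator, the parameters, the exponents and the confidence level are those of \cite{wen2025}, and the logarithmic factor is smaller. The whole proof consists of Section \ref{sec:error} and Appendix \ref{app:error}, and it quotes no result from the literature.

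\textit{(ii)} The same error bound gives consistency, and a faster rate for larger blocks.

\textit{(iii)} The order of quantifiers in the original outlier assumption can be read in two ways. Our main theorem covers the reading used in the original proof. Under the other reading we show that the stated confidence level is false, and we prove the rate with probability tending to one.

Several ingredients are borrowed. Inequality \eqref{eq:median} is folklore, and Lemma \ref{lem:conc} is an instance of the Bernstein--Chernoff method. The computation of mean side lengths follows \cite{biau2012} and \cite{wen2022}. The comparison with a population forest, the union bound over a dyadic grid and the normalization estimate are used by \cite{wen2025}. That smoothing by itself limits the effect of contamination is known from \cite{liu2019}, who study kernel estimators at a point.

\subsection{Notations}

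We write $[n]:=\{1,\ldots,n\}$, $a\wedge b:=\min\{a,b\}$ and $a\vee b:=\max\{a,b\}$. Lebesgue measure is $\mu$, and $B:=[0,1]^d$. \cite{wen2025} work on $[-r,r]^d$. Mapping that cube affinely onto $B$ multiplies the density and all estimators by $(2r)^d$ and preserves relative volumes, so it only affects constants. The relation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. The constant $C$ may depend on $d$, $\|f\|_\infty$ and the constants in the hypotheses, but not on the sample size, the block size or the number of outliers.

\section{Methodology}\label{sec:method}

We recall the model and the estimator. The indices of the observations $X_1,\ldots,X_n$, $n\ge2$, are divided into two fixed but unknown sets $\cI$ and $\cO$. The \textit{inliers} $X_i$, $i\in\cI$, are i.i.d.\ from a distribution $P$ with a bounded density $f$ that vanishes outside $B$. They are independent of the randomization described below. The \textit{outliers} $X_i$, $i\in\cO$, may depend on one another, on the inliers and on the randomization.

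\subsection{Random Forest Density Estimation}

A random tree of depth $p$ is grown from $B$ in $p$ rounds. In each round, every current cell is halved along a coordinate drawn independently and uniformly from $[d]$. This leaves $K:=2^p$ cells of volume $1/K$. A forest consists of $T$ independent trees. We write $\cA$ for the family of its at most $TK$ cells and $A_t(x)$ for the cell of tree $t$ that contains $x$.

Divide $B$ also into $K^d$ \textit{grid cubes} of side $1/K$. In all partitions, points on a cut belong to its upper side. Every possible cell is then a union of grid cubes, so $A_t(x)$ depends on $x$ only through its grid cube.

\subsection{The Median-of-Means Principle}

Split $[n]$ at random into $S=n/m$ blocks $\cB_1,\ldots,\cB_S$ of size $m$. The forest estimator of block $s$ is
\begin{align*}
f_s(x):=\frac{K}{mT}\sum_{t=1}^T\sum_{i\in\cB_s}\eins\{X_i\in A_t(x)\},\qquad x\in B,
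\end{align*}
and MFRDE is the function $f_{\cM}$ given by
\begin{align*}
\cM(x):=\mathrm{Median}(f_1(x),\ldots,f_S(x)),\qquad f_{\cM}:=\frac{\cM}{\int_B\cM\,d\mu}.
\end{align*}
The median is the $\lceil S/2\rceil$-th smallest value. If the integral is zero, we put $f_{\cM}:=1$ on $B$. Thus $f_{\cM}$ is always a probability density on $B$ that is constant on grid cubes.

\section{Theoretical Results}\label{sec:results}

Let $N(A):=|\{i\in\cO:X_i\in A\}|$. \cite{wen2025} limit the clustering of the outliers by the inequality
\begin{align}\label{eq:exponent}
N(A)\le c_U\bigl(\mu(A)^\beta|\cO|\vee\log n\bigr)
\end{align}
for sets $A\subset B$ of positive measure, where $\beta\in[0,1]$ and $c_U\ge1$. We need it only for enough small sets to cover each cell.

\begin{assumption}[\textbf{Outlier Proportion Exponent}]\label{ass:out}
With probability at least $1-1/n$, each cell of the forest is contained in a set $A\subset B$ that satisfies $\mu(A)\le T/K$ and \eqref{eq:exponent}.
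\end{assumption}

This holds whenever, on one event of probability at least $1-1/n$, inequality \eqref{eq:exponent} is valid for all sets, or just for all cells, or just for all neighborhoods $\bigcup_tA_t(x)$, $x\in B$. The last form is the one on which the proof of \cite{wen2025} relies. Proposition \ref{prop:setwise} deals with an exceptional event that is allowed to depend on $A$.

\begin{example}[Arbitrary and Independent Outliers]
For $\beta=0$, Assumption \ref{ass:out} is always true. Suppose next that the outliers are i.i.d., independent of the forest, with a law $Q$ such that $Q(A)\lesssim\mu(A)^\beta$. By Lemma \ref{lem:conc} below with $k=\lambda=1$, all cells satisfy $N(A)\le2|\cO|Q(A)+1+\log(nTK)$ with probability at least $1-1/n$. Our parameters satisfy $TK\lesssim n$, so Assumption \ref{ass:out} holds. This covers the three examples of \cite{wen2025}.
\end{example}

\begin{assumption}[\textbf{H\"older Continuity}]\label{ass:holder}
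There are $\alpha\in(0,1]$ and $c_L>0$ with $|f(x)-f(y)|\le c_L\|x-y\|^\alpha$ for all $x,y\in\mathbb{R}^d$.
\end{assumption}

Put
\begin{align*}
\alpha':=\frac{1-2^{-\alpha}}{\log2},\qquad
\gamma_1:=\frac{\alpha'}{d+2\alpha'},\qquad
\gamma_2:=\frac{d+2\alpha'}{(1-\beta)d+2(1+\beta)\alpha'}.
\end{align*}
Throughout, the depth and the number of trees satisfy
\begin{align}\label{eq:param}
2^p\asymp m^{1-2\gamma_1},\qquad T\asymp m^{2\gamma_1}.
\end{align}
This is the choice of \cite{wen2025}, with room for rounding $p$.

\begin{theorem}[\textbf{Consistency}]\label{thm:cons}
Suppose that Assumptions \ref{ass:out} and \ref{ass:holder} and condition \eqref{eq:param} hold, and that $m\lesssim(n/|\cO|)^{\gamma_2}$. Then $\|f_{\cM}-f\|_\infty\to0$ in probability as $m,n\to\infty$. If also $\log n=o(m^{2\gamma_1})$, then with probability at least $1-2/n$ the error is below a deterministic sequence that tends to zero.
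\end{theorem}

Theorem 3.6 of \cite{wen2025} mentions the level $1-2/n$ without a growth condition. It is deduced there from the bound $(\log n)^{3/2}m^{-\gamma_1}$, which vanishes only under a stronger condition than ours. Appendix \ref{app:results} shows that some condition is needed at this level. The main theorem has no such restriction.

\begin{theorem}[\textbf{Convergence Rates}]\label{thm:rate}
Suppose that Assumptions \ref{ass:out} and \ref{ass:holder} and condition \eqref{eq:param} hold, and that $m\asymp n\wedge(n/|\cO|)^{\gamma_2}$. Then, with probability at least $1-2/n$,
\begin{align}\label{eq:rate}
\|f_{\cM}-f\|_\infty\lesssim\log n\,\bigl(n^{-\gamma_1}+(|\cO|/n)^{\gamma_1\gamma_2}\bigr).
\end{align}
\end{theorem}

This is Theorem 3.7 of \cite{wen2025}, improved by a factor $\sqrt{\log n}$. The constants in the choice of $m$ are arbitrary, and every block may contain outliers near the point of estimation. Since a clean majority is not required, we can also enlarge the blocks.

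\begin{corollary}[\textbf{Larger Blocks}]\label{cor:large}
Suppose that, with probability at least $1-1/n$, all cells satisfy \eqref{eq:exponent}. Then Theorem \ref{thm:rate} remains true if $\gamma_2$ is replaced, in the choice of $m$ and in \eqref{eq:rate}, by
\[
\gamma_3:=\frac{d+2\alpha'}{(1-\beta)d+\alpha'}>\gamma_2 .
\]
\end{corollary}

For $\beta=1$, the contamination term becomes $|\cO|/n$ instead of $(|\cO|/n)^{1/4}$. For $\beta=0$ it is $(|\cO|/n)^{\alpha'/(d+\alpha')}$. When $d=1$, this has the form of the contamination term of \cite{liu2019}, with $\alpha'$ in the role of the smoothness.

Finally, we consider the other reading of the outlier assumption.

\begin{proposition}[\textbf{Setwise Outlier Assumption}]\label{prop:setwise}
In Theorem \ref{thm:rate}, replace Assumption \ref{ass:out} by the following: the outliers are independent of the forest, and each fixed set $A$ of positive measure satisfies \eqref{eq:exponent} with probability at least $1-1/n$. Then \eqref{eq:rate} holds with probability at least $1-(K+1)/n=1-O(n^{-2\gamma_1})$. In general, this probability cannot be replaced by $1-O(1/n)$, even if $\log n$ in \eqref{eq:rate} is raised to any fixed power.
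\end{proposition}

\section{Error Analysis}\label{sec:error}

In this section, Assumption \ref{ass:holder} and condition \eqref{eq:param} are in force. With $h:=m^{-\gamma_1}\le1$, we have
\begin{align}\label{eq:h}
\frac1T\asymp h^2,\qquad K^{-\alpha'/d}\asymp h,\qquad \frac Kn\asymp\frac{h^2}{S},\qquad \frac hS=\frac{m^{1-\gamma_1}}{n}\le n^{-\gamma_1}.
\end{align}
We compare $\cM$ directly with the population forest
\[
f_P(x):=\frac KT\sum_{t=1}^TP(A_t(x)),
\]
which is a probability density on $B$ bounded by $\|f\|_\infty$. We call $\|\cM-f_P\|_\infty$ the \textit{sample error} and $\|f_P-f\|_\infty$ the \textit{approximation error}. One inequality controls both. The three lemmas of this section are proved in Appendix \ref{app:error}.

\begin{lemma}\label{lem:conc}
Let $Y_1,\ldots,Y_k$ be independent, and let each be a finite sum of independent $[0,1]$-valued random variables. For $\lambda\in(0,1]$ and $\tau>0$, with probability at least $1-e^{-\tau}$,
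\[
\sum_{s=1}^k|Y_s-\E Y_s|\le\lambda\sum_{s=1}^k\E Y_s+\frac{k+\tau}{\lambda}.
\]
\end{lemma}

\subsection{Bounding the Sample Error Term}

Inequality \eqref{eq:median} and Lemma \ref{lem:conc} with $\lambda=h$ reduce the effect of the outliers to the single quantity
\[
\rho:=\frac{|\cO|}{n}+\frac Kn\max_{A\in\cA}N(A).
\]

\begin{lemma}\label{lem:sample}
For $\tau>0$, with probability at least $1-TKe^{-\tau}$,
\[
\|\cM-f_P\|_\infty\lesssim h+\tau n^{-\gamma_1}+\rho .
\]
\end{lemma}

\subsection{Bounding the Approximation Error Term}

Applied with $\lambda=1$ to the side lengths of the cells, Lemma \ref{lem:conc} gives the second estimate.

\begin{lemma}\label{lem:approx}
For $\tau>0$, with probability at least $1-K^de^{-\tau}$,
\[
\|f_P-f\|_\infty\lesssim h+\tau h^2 .
\]
\end{lemma}

\subsection{Convergence Rates of MFRDE}

It remains to normalize $\cM$ and to bound $\rho$.

\begin{proposition}[\textbf{Density Estimation Error Bound}]\label{prop:bound}
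Suppose that, with probability at least $1-\eta$,
\begin{align}\label{eq:rho}
\rho\lesssim h+n^{-\gamma_1}\log n .
\end{align}
Then for each $\delta\in[1/n,1]$, with probability at least $1-\eta-\delta$,
\begin{align}\label{eq:bound}
\|f_{\cM}-f\|_\infty\lesssim h+h^2\log(1/\delta)+n^{-\gamma_1}\log n ,
\end{align}
with a constant that does not depend on $\eta$ or $\delta$. If $m\lesssim(n/|\cO|)^{\gamma_2}$, then \eqref{eq:rho} holds on the event described in Assumption \ref{ass:out}.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:bound}]
Take $\tau:=\log((TK+K^d)/\delta)$, so that $\tau\lesssim1+\log(m/\delta)\lesssim\log n$. Note that $h\log m\lesssim1$. By Lemmas \ref{lem:sample} and \ref{lem:approx}, with probability at least $1-\eta-\delta$,
\[
\Delta:=\|\cM-f_P\|_\infty\lesssim h+n^{-\gamma_1}\log n,\qquad
\|f_P-f\|_\infty\lesssim h+h^2\log(1/\delta).
\]
Since $n\ge m$, there is a constant $m_0$ such that $\Delta\le1/2$ on this event whenever $m\ge m_0$. The integral $c:=\int_B\cM\,d\mu$ then satisfies $|c-1|\le\Delta\le1/2$, so
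\[
\|f_{\cM}-f_P\|_\infty=c^{-1}\|\cM-f_P+(1-c)f_P\|_\infty\le2(1+\|f\|_\infty)\Delta ,
\]
and \eqref{eq:bound} follows. For $m<m_0$ the bound is trivial: a density that is constant on grid cubes is at most $K^d$, so the error is at most $K^d+\|f\|_\infty\lesssim1\lesssim h$.

Now let $m\lesssim(n/|\cO|)^{\gamma_2}$. The exponents satisfy $1/\gamma_2=1+\beta(4\gamma_1-1)\ge\gamma_1$. Therefore
\[
|\cO|/n\lesssim m^{-1/\gamma_2}\le h,\qquad (T/K)^\beta|\cO|\asymp m^{1/\gamma_2-1}|\cO|\lesssim S .
\]
On the event in Assumption \ref{ass:out}, every cell thus has $N(A)\lesssim S+\log n$. By \eqref{eq:h}, we get $\rho\lesssim h+(h^2/S)(S+\log n)\lesssim h+n^{-\gamma_1}\log n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cons}]
Use Proposition \ref{prop:bound} with $\eta=1/n$. For $\delta=1/m$, the right-hand side of \eqref{eq:bound} tends to zero. For $\delta=1/n$, it does so if $h^2\log n\to0$.
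\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Use Proposition \ref{prop:bound} with $\eta=\delta=1/n$. The right-hand side of \eqref{eq:bound} is $\lesssim h\log n$, and the choice of $m$ gives $h\asymp n^{-\gamma_1}\vee(|\cO|/n)^{\gamma_1\gamma_2}$.
\end{proof}

\section{Conclusion}

Bounding the error of a median by the average error of the blocks reduces the analysis of MFRDE to counting points in cells and averaging side lengths. The argument also shows where the rate comes from. The median is used only through \eqref{eq:median}, which the arithmetic mean satisfies as well. Our upper bounds therefore also hold for the ordinary forest fitted on all of the contaminated data, with the same $p$ and $T$. They reflect the choice of the cell volume, and establishing an advantage of the median would require a finer analysis.

\appendix

\section{Proofs}

Appendix \ref{app:error} completes the proofs of Theorems \ref{thm:cons} and \ref{thm:rate}. Appendix \ref{app:results} treats the supplementary statements of Section \ref{sec:results}, on which the two theorems do not depend.

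\subsection{Proofs Related to Section \ref{sec:error}}\label{app:error}

\begin{proof}[Proof of Lemma \ref{lem:conc}]
Since $e^z\le1+z+z^2$ for $|z|\le1$, a $[0,1]$-valued variable $\xi$ satisfies $\E e^{\pm\lambda(\xi-\E\xi)}\le1+\lambda^2\,\mathrm{Var}\,\xi\le e^{\lambda^2\E\xi}$. Independence and $e^{|z|}\le e^z+e^{-z}$ give
\[
\E\exp\Bigl(\lambda\sum_{s=1}^k|Y_s-\E Y_s|\Bigr)\le\prod_{s=1}^k2e^{\lambda^2\E Y_s}\le\exp\Bigl(k+\lambda^2\sum_{s=1}^k\E Y_s\Bigr).
\]
Now apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sample}]
Let $Z_s(A):=\sum_{i\in\cB_s\cap\cI}(\eins\{X_i\in A\}-P(A))$. Apply \eqref{eq:median} with $a_s=f_s(x)$ and $b=f_P(x)$, and recall that $mS=n$. For every $x\in B$,
\begin{align*}
|\cM(x)-f_P(x)|
&\le\frac{2K}{nT}\sum_{t=1}^T\sum_{s=1}^S\Bigl|\sum_{i\in\cB_s}\bigl(\eins\{X_i\in A_t(x)\}-P(A_t(x))\bigr)\Bigr|\\
&\le\frac{2K}{n}\max_{A\in\cA}\Bigl(\sum_{s=1}^S|Z_s(A)|+N(A)+|\cO|P(A)\Bigr).
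\end{align*}
Condition on the blocks and the forest, and apply Lemma \ref{lem:conc} with $k=S$ and $\lambda=h$ to the numbers of inliers that the blocks have in a given cell. By a union bound, with probability at least $1-TKe^{-\tau}$,
\[
\sum_{s=1}^S|Z_s(A)|\le hnP(A)+\frac{S+\tau}{h}\qquad\text{for all }A\in\cA .
\]
Since $KP(A)\le\|f\|_\infty$ for every cell, the two displays and \eqref{eq:h} yield
\[
\|\cM-f_P\|_\infty\lesssim h+\frac{h^2}{S}\cdot\frac{S+\tau}{h}+\rho\lesssim h+\tau n^{-\gamma_1}+\rho .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:approx}]
Let $W_t(x)\in[0,1]$ be the average of the $\alpha$-th powers of the $d$ side lengths of $A_t(x)$. Changing one coordinate at a time shows that $|f(y)-f(x)|\le c_Ld\,W_t(x)$ for $y\in A_t(x)$. Averaging over $y$ and $t$, we get
\[
|f_P(x)-f(x)|\le\frac{c_Ld}{T}\sum_{t=1}^TW_t(x).
\]
Each round halves a given side of the cell containing $x$ with probability $1/d$, independently of the earlier rounds. Hence
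\[
\E W_t(x)=\Bigl(1-\frac{1-2^{-\alpha}}{d}\Bigr)^p\le K^{-\alpha'/d}.
\]
By Lemma \ref{lem:conc} with $k=\lambda=1$ and by \eqref{eq:h}, with probability at least $1-e^{-\tau}$,
\[
\frac1T\sum_{t=1}^TW_t(x)\le2K^{-\alpha'/d}+\frac{1+\tau}{T}\lesssim h+\tau h^2 .
\]
The left-hand side is constant on each of the $K^d$ grid cubes, so a union bound covers all $x\in B$.
\end{proof}

\subsection{Proofs Related to Section \ref{sec:results}}\label{app:results}

\begin{proof}[Proof of Corollary \ref{cor:large}]
If all cells satisfy \eqref{eq:exponent}, then $\rho\lesssim K^{1-\beta}|\cO|/n+(K/n)\log n$. The first term is $\lesssim h$, because $|\cO|/n\lesssim m^{-1/\gamma_3}$ and $1/\gamma_3=(1-\beta)(1-2\gamma_1)+\gamma_1$. The second is $\lesssim n^{-\gamma_1}\log n$ by \eqref{eq:h}. So \eqref{eq:rho} holds, and we conclude as in the proof of Theorem \ref{thm:rate}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:setwise}]
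Number the cells of each tree from $1$ to $K$, and let $U_j$ be the union of the $j$-th cells of all trees. Then $\mu(U_j)\le T/K$, and every cell lies in some $U_j$. Given the forest, these are $K$ fixed sets. The event in Assumption \ref{ass:out} therefore has probability at least $1-K/n$, and Proposition \ref{prop:bound} with $\eta=K/n$ and $\delta=1/n$ gives the first claim.

For the second claim, let $n$ be large and $d\ge4$, so that $\gamma_1<1/7$. Take $\beta=1$ and $|\cO|=\lfloor n^{1-4\gamma_1}\rfloor$. Then $\gamma_2=1/(4\gamma_1)$, the choice $m=n$ is admissible, and the right-hand side of \eqref{eq:rate} is of order $n^{-\gamma_1}\log n$. Draw the outliers and one further point $V$ independently and uniformly from $B$. On an independent event of probability $n^{\gamma_1-1}$, move $\ell:=\lfloor n^{-\gamma_1}|\cO|\rfloor$ of the outliers to $V$.

Fix a set $A$. By Lemma \ref{lem:conc}, with probability at least $1-1/(2n)$ it contains at most $2\mu(A)|\cO|+1+\log(2n)$ outliers before the move. If $\mu(A)\ge n^{-\gamma_1}/2$, the move adds at most $\ell\le2\mu(A)|\cO|$ more. Otherwise, the probability that it adds any is at most $n^{\gamma_1-1}\mu(A)\le1/(2n)$. So the setwise assumption holds with $c_U=8$.

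Since $S=1$ and all observations lie in $B$, we have $f_{\cM}=f_1$. If the move takes place, then $f_{\cM}\ge K\ell/n\asymp n^{1-7\gamma_1}\to\infty$ on the grid cube of $V$. This has probability $n^{\gamma_1-1}$, which is not $O(1/n)$.
\end{proof}

\begin{proof}[Need for a growth condition in the second part of Theorem \ref{thm:cons}]
Let $d\ge2$ and $\cO=\emptyset$, and let $m\to\infty$ with $m=o(\log n)$. The forest has $T(K-1)\lesssim m$ cuts. With probability $d^{-T(K-1)}$, which exceeds $2/n$ for large $n$, all of them use the first coordinate. Then $f_{\cM}$ depends only on that coordinate. As $f$ is continuous and vanishes on the boundary of $B$, the error is at least $\|f\|_\infty/2$.
\end{proof}

\end{document}
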